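# A Short Proof of Benign Overfitting for the T-learner with Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main theorem of Kato and Imaizumi (2022), which bounds the excess risk of the interpolating T-learner for the conditional average treatment effect (CATE). One triangle inequality controls the leading coordinates of both the bias and the noise fit, and a rank count then gives the variance bound. The only outside result used is the standard net bound for the sphere. The resulting bound has explicit constants and is stronger than the original: it contains neither the cross terms nor the covariance deviation terms. In particular, the T-learner overfits benignly even under selection bias. The printed theorem needs four conventions, including the independent coordinates used in its original proof, and we show by counterexample that none can be omitted.

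## 1 Introduction

The T-learner predicts a treatment effect by fitting one regression in each treatment group and subtracting the fits (Künzel et al., 2019). In an overparameterized linear model, both fits can interpolate their data. Kato and Imaizumi (2022, Theorem 4.3) bound the risk of this predictor through the effective ranks of Bartlett et al. (2020).

Their argument expands the risk into eight terms. It handles the bias with the covariance concentration theorem of Koltchinskii and Lounici (2017). For the variance, it removes one eigendirection at a time and applies the Sherman–Morrison formula, eigenvalue comparisons, and bounds on random projections.

This paper replaces those steps with three observations.

1. The prediction norm of the first $k$ coordinates of any vector is controlled by its fitted values and its length. Applied to the kernel of the design, this bounds the bias.
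2. Applied to the pseudoinverse of the design, the same inequality shows that the map from the noise to those coordinates has squared norm $O(1/n)$. This map has rank at most $k$, so it contributes variance $O(k/n)$.
3. The Gram matrix of the remaining coordinates in a treatment group is a principal submatrix of that of the full sample. Its eigenvalue bounds therefore survive any assignment rule.

**Related work.** The split into leading and tail coordinates is due to Bartlett et al. (2020). The closest simplifications of their proof are those of Tsigler and Bartlett (2020) and McRae et al. (2022), and the three design quantities in our Lemma 4.1 come from these works, as does the estimate of the tail variance. Tsigler and Bartlett analyze an equation for the leading block of the estimator, weighted by the inverse tail Gram matrix. They bound six resulting terms and obtain a finer bias estimate than is needed here. McRae et al. use a perturbation argument around idealized operators.

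Chinot and Lerasle (2020) combine a bound on the length of the interpolator with a lower isometry estimate, and the first observation above is an elementary form of that idea. Their proof uses Gaussian widths and allows arbitrary noise, so their noise term does not vanish. The rank count is what makes it vanish here. Other approaches use Gaussian comparison (Koehler et al., 2021), the Dvoretzky–Milman theorem (Lecué and Shang, 2022), or convex duality (Barzilai and Shamir, 2026).

Mallinar et al. (2024) and Tang et al. (2024) study covariate shift under regularity conditions on the training distribution. Here that distribution is the law of the covariate given the treatment, which need not be centered or have independent coordinates.

**Notation.** Let $\mathbb H$ be a separable Hilbert space. For an operator $A$, we write $A^\top$, $A^\dagger$, $\|A\|$ and $\|A\|_{\rm HS}$ for its adjoint, pseudoinverse, operator norm and Hilbert–Schmidt norm. We put $\|v\|_\Sigma=\|\Sigma^{1/2}v\|$. A real random variable $\xi$ is $\nu^2$-sub-Gaussian if $\mathbb E e^{s\xi}\le e^{\nu^2s^2/2}$ for all real $s$. Such a variable is centered and has variance at most $\nu^2$.

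## 2 Setting: Linear Models for CATE Prediction

### 2.1 Potential Outcomes and Excess Risk

Consider $n$ independent copies of $(x,d,y_0,y_1)$, where $x\in\mathbb H$, $d\in\{0,1\}$ and
$$y_a=x^\top\theta_a^*+\varepsilon_a,\qquad a\in\{0,1\}.$$
For each copy we observe $(x,d,y_d)$. The CATE is $x^\top\theta^*$, where $\theta^*=\theta_1^*-\theta_0^*$.

Let $\Sigma=\mathbb E[xx^\top]$ have finite trace, and let $\Sigma_a=\mathbb E[\mathbf 1[d=a]xx^\top]$. Denote the positive eigenvalues of $\Sigma$ by $\lambda_1\ge\lambda_2\ge\cdots$, with orthonormal eigenvectors $e_j$. Almost surely $x=\sum_j\sqrt{\lambda_j}\,z_je_j$, where $\mathbb E z_j^2=1$. We write $z_{ij}$ for the corresponding coordinates of $x_i$.

Under the assumption below, $\mathbb E[\varepsilon_a\mid x]=0$, so the excess risk is
$$R(\theta)=\mathbb E\big[(y_1-y_0-x^\top\theta)^2-(y_1-y_0-x^\top\theta^*)^2\big]=\|\theta-\theta^*\|_\Sigma^2 .$$

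### 2.2 Assumption

**Assumption 2.1.**

1. (Covariates) The $z_j$ are independent and $\sigma_x^2$-sub-Gaussian.
2. (Noise) Given $x$, each $\varepsilon_a$ is $\sigma_y^2$-sub-Gaussian, and $\mathbb E[\varepsilon_a^2\mid x]\ge\sigma^2>0$.
3. (Unconfoundedness) Given $x$, the treatment $d$ is independent of $(y_0,y_1)$.
4. (Overlap) $\varphi<p(d=1\mid x)<1-\varphi$ for some $\varphi\in(0,1/2)$.

These conditions imply $\sigma_x\ge1$ and $\sigma_y\ge\sigma$.

We read the theorem of Kato and Imaizumi with four conventions that its printed statement omits.

- The coordinates $z_j$ are independent. Bartlett et al. (2020) assume this, and the proof of Kato and Imaizumi relies on it.
- The constants $c$ and $c_1$ may depend on $\varphi$.
- The constant $c$ may depend on $\sigma_y/\sigma$. The original proof uses one symbol for these two parameters.
- The failure probability $\delta$ is bounded away from one. We take $\delta\le1/2$, and any fixed bound below one works.

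Appendix D shows that the statement is false if any one of these is omitted. We also drop the original hypothesis that both group designs have rank $n$. It is not needed, and it cannot hold because the two ranks sum to at most $n$.

## 3 The T-learner with Interpolation

Let $X:\mathbb H\to\mathbb R^n$ have rows $x_i^\top$. Let $X_a$ consist of the rows with $d_i=a$, and let $\boldsymbol y_a$ and $\boldsymbol\varepsilon_a$ be the corresponding responses and errors. The T-learner is
$$\hat\theta=\hat\theta_1-\hat\theta_0,\qquad \hat\theta_a=X_a^\dagger\boldsymbol y_a,$$
with $\hat\theta_a=0$ for an empty group. Padding $X_a$ with zero rows, as Kato and Imaizumi do, gives the same estimator.

We have $\hat\theta_a-\theta_a^*=-(I-X_a^\dagger X_a)\theta_a^*+X_a^\dagger\boldsymbol\varepsilon_a$. Thus $\hat\theta-\theta^*$ is a sum of four vectors, and
$$R(\hat\theta)\le4\sum_{a\in\{0,1\}}\Big(\|(I-X_a^\dagger X_a)\theta_a^*\|_\Sigma^2+\|X_a^\dagger\boldsymbol\varepsilon_a\|_\Sigma^2\Big).\tag{1}$$

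## 4 Excess Risk Bounds and Benign Overfitting

### 4.1 Effective Ranks

Following Bartlett et al. (2020), define, whenever $\lambda_{k+1}>0$,
$$r_k(\Sigma)=\frac{\sum_{j>k}\lambda_j}{\lambda_{k+1}},\qquad R_k(\Sigma)=\frac{(\sum_{j>k}\lambda_j)^2}{\sum_{j>k}\lambda_j^2}.$$
For a constant $b$, let $k^*=\min\{k\ge0:r_k(\Sigma)\ge bn\}$, with $\min\emptyset=\infty$. Kato and Imaizumi state their bound in terms of
$$\mathcal B_{n,\delta}(\Sigma)=\|\Sigma\|\max\Big\{\sqrt{\tfrac{r_0(\Sigma)}n},\ \tfrac{r_0(\Sigma)}n,\ \tfrac{\log(1/\delta)}n\Big\},\qquad \mathcal V_n(\Sigma)=\sigma^2\Big(\frac{k^*}n+\frac n{R_{k^*}(\Sigma)}\Big).$$
With $\zeta_a^*$ minimizing $\|\Sigma-\zeta\Sigma_a\|$ over $\zeta>0$, it reads
$$\begin{aligned}R(\hat\theta)\le{}&\sum_a\Big(c\,\mathcal B_{n,\delta}(\Sigma_a)+\|\Sigma-\zeta_a^*\Sigma_a\|\Big)\|\theta_a^*\|^2+c\|\theta_1^*\|\|\theta_0^*\|\mathcal B_{n,\delta}(\Sigma)\\&+c\log(1/\delta)\Big\{\mathcal V_n(\Sigma)+(\|\theta_1^*\|+\|\theta_0^*\|)\sqrt{\mathcal V_n(\Sigma)}\Big\}.\end{aligned}\tag{2}$$

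### 4.2 Upper Bound

Fix $k$ with $\lambda_{k+1}>0$. Let $P$ be the orthogonal projection onto the span of $e_1,\dots,e_k$, and put $Q=I-P$ and $\rho=\sum_{j>k}\lambda_j$. The following deterministic lemma is the core of the proof.

**Lemma 4.1 (Bias and variance for a fixed design).** *Let $W:\mathbb H\to\mathbb R^m$ be bounded and linear, and let $\alpha>0$. Suppose that*
$$\|WPv\|^2\ge\alpha\|Pv\|_\Sigma^2\quad\text{for all }v\in\mathbb H,\tag{H}$$
$$\tfrac12\rho I_m\preceq WQW^\top\preceq2\rho I_m,\tag{G}$$
$$\|\Sigma^{1/2}QW^\top\|_{\rm HS}^2\le2n\sum_{j>k}\lambda_j^2.\tag{T}$$
*Then, for every $\theta\in\mathbb H$,*
$$\|(I-W^\dagger W)\theta\|_\Sigma^2\le\Big(\frac{2\rho}\alpha+\lambda_{k+1}\Big)\|\theta\|^2,\qquad \|\Sigma^{1/2}W^\dagger\|_{\rm HS}^2\le\frac{9k}\alpha+\frac{8n}{R_k(\Sigma)}.$$

The proof is in Appendix B. Checking the three conditions for $X_0$ and $X_1$ gives the theorem, which is proved in Appendix C.

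**Theorem 4.2 (Upper bounds for the T-learner).** *Let Assumption 2.1 hold, and set*
$$b=2^{13}\sigma_x^4,\qquad c_1=b/\varphi^2,\qquad c=7c_1\sigma_y^2/\sigma^2.$$

*(a) If $k\le n/c_1$, $r_k(\Sigma)\ge bn$ and $t>0$, then with probability at least $1-24e^{-n/c_1}-3e^{-t}$,*
$$R(\hat\theta)\le\frac{20(\|\theta_0^*\|^2+\|\theta_1^*\|^2)}{\varphi n}\sum_{j>k}\lambda_j+576\,\sigma_y^2\,t\Big(\frac k{\varphi n}+\frac n{R_k(\Sigma)}\Big).$$

*(b) If $0<\delta\le1/2$, $\log(1/\delta)<n/c$ and $k^*<n/c_1$, then with probability at least $1-\delta$,*
$$R(\hat\theta)\le c\sum_a\|\theta_a^*\|^2\mathcal B_{n,\delta}(\Sigma_a)+c\log(1/\delta)\,\mathcal V_n(\Sigma).$$
*In particular, (2) holds, since its additional terms are nonnegative.*

### 4.3 Benign Overfitting under Sample Selection

**Corollary 4.3.** *Consider a sequence of problems satisfying Assumption 2.1 with $\sigma_x,\sigma_y,\varphi$ fixed and $\|\Sigma\|,\|\theta_0^*\|,\|\theta_1^*\|$ bounded. If $r_0(\Sigma)/n$, $k^*/n$ and $n/R_{k^*}(\Sigma)$ tend to zero, then $R(\hat\theta)\to0$ in probability.*

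This follows from Theorem 4.2(a) by taking $k=k^*$ and letting $t\to\infty$ slowly enough. The propensity score may depend on $x$ in any way that respects overlap.

## 5 Discussion

### 5.1 The Covariance Deviation

Kato and Imaizumi infer from the terms $\|\Sigma-\zeta_a^*\Sigma_a\|$ that selection bias makes the T-learner inconsistent. Corollary 4.3 shows that these terms are slack in the upper bound. Their coherent covariance condition, which requires each $\Sigma_a$ to be proportional to $\Sigma$, is unnecessary.

### 5.2 The Role of Independence

Suppose only that every unit linear combination of the $z_j$ is $\sigma_x^2$-sub-Gaussian, as in the printed assumptions. The sole step of our proof that is lost is the verification of (G). Theorem 4.2 therefore remains true if one adds to its failure probability the probability that the full design $X$ violates (G).

## 6 Conclusion

The risk bound for the T-learner follows from a triangle inequality, a rank count, and elementary concentration. The proof needs no matrix inversion identity, leave-one-out argument, or infinite-dimensional covariance concentration theorem. Treatment assignment affects the design estimates only through a factor $\varphi$ on the leading eigenspace.

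## Appendix A. Auxiliary Results

The facts in this appendix are standard. We cite the first and prove the other two.

**Proposition A.1 (Vershynin, 2012, Lemmas 5.2 and 5.4).** *There is a set $\mathcal N$ of at most $9^m$ unit vectors in $\mathbb R^m$ such that $\|A\|\le2\max_{u\in\mathcal N}|u^\top Au|$ for every symmetric $m\times m$ matrix $A$.*

**Lemma A.2.** *Let $\xi_1,\xi_2,\dots$ be $\nu^2$-sub-Gaussian, not necessarily independent, and let $q_l\ge0$ sum to one. Then*
$$\mathbb E\exp\Big(\sum_lq_l\xi_l^2/(4\nu^2)\Big)\le\sqrt2.$$

*Proof.* By convexity it suffices to treat one variable $\xi$. For an independent standard normal $g$,
$$\mathbb Ee^{\xi^2/(4\nu^2)}=\mathbb Ee^{g\xi/(\sqrt2\nu)}\le\mathbb Ee^{g^2/4}=\sqrt2.\qquad\square$$

The next lemma is the usual combination of Bernstein's argument with a net; compare Vershynin (2012, Theorem 5.39) and Bartlett et al. (2020, Lemma 4).

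**Lemma A.3.** *Let $\sigma_x\ge1$ and $b=2^{13}\sigma_x^4$. Let $w_j\in\mathbb R^m$ be finitely or countably many independent random vectors with*
$$\mathbb E\exp\big((u^\top w_j)^2/(4\sigma_x^2)\big)\le\sqrt2\quad\text{for every unit }u.\tag{3}$$
*Let $p_j\in[0,1/r]$ sum to one, and put $S=\sum_jp_jw_jw_j^\top$. For $0<\eta\le1$,*
$$\mathbb P\big(\|S-\mathbb ES\|>\eta/2\big)\le2\cdot9^m e^{-4\eta^2r/b}.$$

*Proof.* By (3), $\mathbb E\operatorname{tr}S<\infty$, so the series converges almost surely. Fix a unit $u$ and put $Y_j=(u^\top w_j)^2/(4\sigma_x^2)$. For $y\ge0$ and $|s|\le1/2$, Taylor's formula and $y^2\le16e^{-2}e^{y/2}$ give
$$e^{sy}\le1+sy+\tfrac12s^2y^2e^{y/2}\le1+sy+8e^{-2}s^2e^y.$$
Since $8\sqrt2e^{-2}<2$, we obtain $\mathbb Ee^{s(Y_j-\mathbb EY_j)}\le e^{2s^2}$.

Let $\Delta=\sum_jp_j(Y_j-\mathbb EY_j)$ and $0<s\le1/2$. Independence, with Fatou's lemma for an infinite sum, gives
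$$\mathbb Ee^{\pm sr\Delta}\le\exp\Big(2s^2r^2\sum_jp_j^2\Big)\le e^{2s^2r}.$$
By Markov's inequality, $\mathbb P(|\Delta|>4s)\le2e^{-2s^2r}$. With $s=\eta/(64\sigma_x^2)$, this says
$$\mathbb P\big(|u^\top(S-\mathbb ES)u|>\eta/4\big)\le2e^{-4\eta^2r/b}.$$
A union bound over the set in Proposition A.1 finishes the proof. $\square$

## Appendix B. Proof of Lemma 4.1

By (G), $\|WQ\|\le\sqrt{2\rho}$. Since $WPv=Wv-WQv$, condition (H) and the triangle inequality give
$$\sqrt\alpha\,\|Pv\|_\Sigma\le\|Wv\|+\sqrt{2\rho}\,\|v\|\qquad\text{for all }v\in\mathbb H.\tag{4}$$
Also $WW^\top\succeq WQW^\top\succeq\frac12\rho I_m$. Hence $W^\dagger=W^\top(WW^\top)^{-1}$ and $\|W^\dagger\|^2=\|(WW^\top)^{-1}\|\le2/\rho$.

**Bias.** The vector $v=(I-W^\dagger W)\theta$ satisfies $Wv=0$ and $\|v\|\le\|\theta\|$. By (4),
$$\|v\|_\Sigma^2=\|Pv\|_\Sigma^2+\|Qv\|_\Sigma^2\le(2\rho/\alpha+\lambda_{k+1})\|\theta\|^2.$$

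**Variance.** For $u\in\mathbb R^m$, the vector $v=W^\dagger u$ satisfies $Wv=u$ and $\|v\|\le\sqrt{2/\rho}\,\|u\|$. So (4) gives $\|\Sigma^{1/2}PW^\dagger\|\le3/\sqrt\alpha$. This operator has rank at most $k$, and therefore
$$\|\Sigma^{1/2}PW^\dagger\|_{\rm HS}^2\le9k/\alpha.$$
By (T),
$$\|\Sigma^{1/2}QW^\dagger\|_{\rm HS}^2\le\|\Sigma^{1/2}QW^\top\|_{\rm HS}^2\,\|(WW^\top)^{-1}\|^2\le8n/R_k(\Sigma).$$
The two operators have orthogonal ranges, so their squared Hilbert–Schmidt norms add up to $\|\Sigma^{1/2}W^\dagger\|_{\rm HS}^2$. $\square$

## Appendix C. Proof of Theorem 4.2

### C.1 Concentration for the Two Designs

Let $k$ be as in part (a). We check (H), (G) and (T) for both $X_a$, with $\alpha=\varphi n/2$, by applying Lemma A.3 three times. In each case (3) follows from Lemma A.2, because unit linear combinations of the $z_{ij}$ are $\sigma_x^2$-sub-Gaussian and multiplication by an indicator cannot increase a square.

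**Condition (H).** This is trivial for $k=0$. Otherwise take
$$w_i=\mathbf 1[d_i=a](z_{i1},\dots,z_{ik})^\top,\qquad p_i=1/n,\qquad r=n,\qquad\eta=\varphi.$$
Conditioning on $x_i$ and using overlap gives $\mathbb ES\succeq\varphi I_k$. Thus $S\succeq\frac12\varphi I_k$, except with probability at most $2\cdot9^ke^{-4n/c_1}\le2e^{-n/c_1}$. This is (H), since the vector $h=(\sqrt{\lambda_j}\,e_j^\top v)_{j\le k}$ satisfies $\|h\|=\|Pv\|_\Sigma$ and $\|X_aPv\|^2=n\,h^\top Sh$.

**Condition (G).** Use the columns of the full sample. For $j>k$, take
$$w_j=(z_{1j},\dots,z_{nj})^\top,\qquad p_j=\lambda_j/\rho,\qquad r=bn,\qquad\eta=1.$$
These vectors are independent, $S=XQX^\top/\rho$, and $\mathbb ES=I_n$. Thus $X$ satisfies (G), except with probability at most $2\cdot9^ne^{-4n}\le2e^{-n}$. Each $X_aQX_a^\top$ is a principal submatrix of $XQX^\top$, so both groups inherit (G).

**Condition (T).** Take the scalars
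$$w_i=\Big(\sum_{j>k}\lambda_j^2z_{ij}^2\Big/\sum_{j>k}\lambda_j^2\Big)^{1/2},\qquad p_i=1/n,\qquad r=n,\qquad\eta=1.$$
Then $\mathbb ES=1$ and $\|\Sigma^{1/2}QX^\top\|_{\rm HS}^2=nS\sum_{j>k}\lambda_j^2$. Thus $X$ satisfies (T), except with probability at most $18e^{-4n/b}$. Deleting observations cannot increase this norm, so both groups inherit (T).

Altogether, the conditions hold for both groups with probability at least $1-24e^{-n/c_1}$. On this event, Lemma 4.1 and $\lambda_{k+1}\le\rho/(bn)$ give
$$\|(I-X_a^\dagger X_a)\theta_a^*\|_\Sigma^2\le\frac{5\rho}{\varphi n}\|\theta_a^*\|^2,\qquad\|\Sigma^{1/2}X_a^\dagger\|_{\rm HS}^2\le\frac{18k}{\varphi n}+\frac{8n}{R_k(\Sigma)}.\tag{5}$$
An empty group can satisfy (H) only when $k=0$, and then (5) follows directly from $\lambda_1\le\rho/(bn)$.

### C.2 Final Step for the Upper Bound

Condition on all covariates and assignments. By independence of the observations and unconfoundedness, the entries of $\boldsymbol\varepsilon_a$ are independent and $\sigma_y^2$-sub-Gaussian.

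Put $A=\Sigma^{1/2}X_a^\dagger$. If $A\ne0$, diagonalize $A^\top A=\|A\|_{\rm HS}^2\sum_lq_lu_lu_l^\top$, where the $u_l$ are unit vectors and the $q_l\ge0$ sum to one. Lemma A.2 with $\xi_l=u_l^\top\boldsymbol\varepsilon_a$, followed by Markov's inequality, gives
$$\|X_a^\dagger\boldsymbol\varepsilon_a\|_\Sigma^2\le4\sigma_y^2\,t\,\|\Sigma^{1/2}X_a^\dagger\|_{\rm HS}^2,\tag{6}$$
except with probability at most $\sqrt2e^{-t}$. If $A=0$, (6) is trivial. Substituting (5) and (6) for both groups into (1) proves part (a).

For part (b), take $k=k^*$ and $t=\log(6/\delta)\le4\log(1/\delta)$. Since $n/c_1>7\log(1/\delta)$, the failure probability is at most $24\delta^7+\delta/2\le\delta$. Overlap gives $\operatorname{tr}\Sigma_a\ge\varphi\operatorname{tr}\Sigma\ge\varphi\rho$, and hence
$$\frac\rho n\le\frac{\|\Sigma_a\|\,r_0(\Sigma_a)}{\varphi n}\le\frac{\mathcal B_{n,\delta}(\Sigma_a)}\varphi.$$
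Part (a) now yields
$$R(\hat\theta)\le\frac{20}{\varphi^2}\sum_a\|\theta_a^*\|^2\mathcal B_{n,\delta}(\Sigma_a)+\frac{2304\,\sigma_y^2}{\varphi\sigma^2}\log(1/\delta)\,\mathcal V_n(\Sigma).$$
Both coefficients are at most $c$. $\square$

To allow all $\delta\le\delta_0$ for a fixed $\delta_0<1$, replace the factor $7$ in $c$ by $1+\log48/\log(1/\delta_0)$.

## Appendix D. Necessity of the Conventions in Section 2.2

This appendix is not used in the proof. Each example omits one convention and violates (2) for any proposed constants $b,c,c_1>1$.

Throughout, $x,d,\varepsilon_0,\varepsilon_1$ are independent, so the deviation terms in (2) vanish. We take $\theta_0^*=0$ and symmetric noise. Reversing the sign of the control noise then reverses $\hat\theta_0$. Since $\max_\pm\|v\pm w\|_\Sigma\ge\|v\|_\Sigma$, it follows that
$$\mathbb P\big(R(\hat\theta)>s\big)\ge\tfrac12\,\mathbb P\big(\|\hat\theta_1-\theta_1^*\|_\Sigma^2>s\big)\quad\text{for every }s.\tag{7}$$

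**Independent coordinates.** Let $x=\xi g$, where $g\sim N(0,I_p)$ and, independently, $\xi$ equals $\eta$ or $\sqrt{2-\eta^2}$ with equal probability, for $0<\eta\le1$. Then $\Sigma=I_p$, and every unit linear form in $x$ is $2$-sub-Gaussian. Take $\theta_1^*=0$, a fair assignment, standard normal noise and $\delta=1/4$. Fix $n>\max\{3,c\log4\}$ and $p\ge bn$. Then $k^*=0$, and the right side of (2) does not depend on $\eta$.

With probability $1-(3/4)^n>1/2$, some treated observation has $\xi_i=\eta$. Interpolation then forces $\|\hat\theta_1\|\ge|\varepsilon_{1,i}|/(\eta\|g_i\|)$, which diverges as $\eta\to0$. By (7), inequality (2) fails with probability greater than $1/4$ for small $\eta$.

**Dependence on $\varphi$.** Let $x$ be Gaussian with $\Sigma=\operatorname{diag}(1,n^{-2}I_{n^2})$. Take $\theta_1^*=e_1$, $p(d=1\mid x)=n^{-2}$, standard normal noise and $\delta=1/4$. For large $n$, we have $k^*=1$ and the right side of (2) is $O(n^{-1/2})$. The treated group is empty with probability at least $1-1/n$. By (7), $R(\hat\theta)>1/2$ with probability at least $(1-1/n)/2$.

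**Dependence on $\sigma_y/\sigma$.** Use the first example with $\eta=1$, so that $x$ is Gaussian. The risk is almost surely positive. Every $\sigma\in(0,1]$ is an admissible lower bound on the noise level, and the right side of (2) tends to zero with $\sigma$.

**The range of $\delta$.** Take $n=1$, $p\ge b$, $\theta_1^*=0$ and a fair assignment. Let the $p$ coordinates of $x$ and the errors be independent uniform signs, with $\sigma=1$. Then $R(\hat\theta)=1/p$ surely. The right side of (2) equals $c\log(1/\delta)/p$, which is smaller when $\delta$ is close to one.
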